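\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\euc}{\mathbb{E}}
\newcommand{\cat}[1]{\mbox{\normalfont\textsc{cat}($#1$)}}

\begin{document}

\title[TOTAL EXCESS AND ESCAPE FROM SIMPLE PURSUIT]{TOTAL EXCESS AND ESCAPE FROM SIMPLE PURSUIT ON DOMAINS OF CURVATURE BOUNDED ABOVE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the paths in a complete \cat{K} space along which an evader, starting late enough, can escape equal-speed simple pursuit: the excess of elapsed time over displacement, taken on a sliding window of fixed small length, must be integrable. For $K>0$ we assume that the initial distance is less than $\pi/\sqrt K$ and the step size is less than $\pi/(2\sqrt K)$. We deduce that, for nondecreasing $f>0$, an evader can win in some \cat{0} domain with circumradius eventually at most $f(t)$ if and only if $\int_0^\infty f(t)^{-2}\,dt<\infty$. This replaces the $\Omega(t^{1/2})$ bound of Alexander, Bishop and Ghrist by an exact test. We also find the corresponding tests for positive and negative curvature bounds.
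\end{abstract}

\maketitle

\section{Introduction}

In simple pursuit, a pursuer heads straight for an evader who has the same top speed. Alexander, Bishop and Ghrist \cite{ABG10} proved that if the evader wins in a \cat{0} domain, then the pursuit curve has total curvature $\tau(t)\in O(t^{1/2})$ and the evader's path has circumradius $c(t)\in\Omega(t^{1/2})$. We replace these necessary conditions by exact ones, in three steps.
\begin{enumerate}
\item We identify the \emph{escape routes}, the paths $E$ of speed at most $1$ of which some tail wins against some initial position of the pursuer. In every complete \cat{K} space they are the paths of \emph{finite total excess}:
\[
\int_0^\infty\bigl(\ell-d(E(t),E(t+\ell))\bigr)\,dt<\infty\quad\text{for some }\ell>0
\]
(Theorem~\ref{thm:criterion}). For $K>0$ we require the initial distance to be less than $\pi/\sqrt K$, and we prove sufficiency for step sizes less than $\pi/(2\sqrt K)$.

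\item Under the same restrictions, we determine the positive nondecreasing functions $f$ for which an evader can win, in some \cat{K} domain, while eventually staying within $f(t)$ of a base point (Theorems~\ref{thm:test} and~\ref{thm:testK}). The conditions are
\[
\begin{array}{ll}
\int_0^\infty(\pi/2-f(t))_+^2\,dt<\infty & \text{for } K=1,\\[3pt]
\int_0^\infty f(t)^{-2}\,dt<\infty & \text{for } K=0,\\[3pt]
\sup_t\,(t-f(t))<\infty & \text{for } K=-1.
\end{array}
\]

\item We prove the inequality $\int_0^T(1-c')/c\,dt\le\tau(T)$, whose constant is sharp, for all unit-speed curves in \cat{0} spaces (Theorem~\ref{thm:tc}). With (2), it shows that $\int_1^\infty(\tau(t)/t)^2dt<\infty$ is the exact restriction on the growth of total curvature in an unsuccessful pursuit (Theorem~\ref{thm:tctest}).
\end{enumerate}
The results on pursuit hold in both discrete and continuous time.

A \emph{domain} is a complete \cat{K} space. We write $|xy|$ for $d(x,y)$, and put $\varpi=\pi/\sqrt K$ if $K>0$ and $\varpi=\infty$ otherwise. The appendix states the standard inequalities that we use; \cite{BH99} is a general reference.

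\subsection{Motivation}

Much of the work following \cite{ABG10} asks on which domains the pursuer always wins. Ba\v c\'ak \cite{Ba12} showed that such a \cat{0} domain need not be compact. Capture has been proved under betweenness hypotheses in compact domains \cite{LNP1,Yu19} and, with explicit rates, in bounded ones \cite{KLN}. Bramson, Burdzy and Kendall \cite{BBK} relate it to the contraction of loops. L\'opez-Acedo, Nicolae and Pi\c atek \cite{LNP2} show that in a Gromov hyperbolic \cat{0} domain, escape is possible exactly when there is a geodesic ray. Their argument by quasi-geodesics is the closest precedent for our case $K=-1$.

Our question is what the evader has to do in a domain where escape is possible. Here the closest work is that of Alexander, Bishop and Ghrist themselves. The proof in \cite[\S5]{ABG10} shows that the turning angles of an unsuccessful pursuer are square summable. A later abstract \cite{ABG10a} announces an escape criterion in terms of the integral of the squared curvature of the \emph{pursuit} curve, and the resulting sharpness of their total curvature estimates. Theorem~\ref{thm:tctest} should be read as a precise form of that sharpness statement.

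Our criterion involves only the evader's path, so it can be checked without solving for the pursuit curve. That path may have infinite total curvature on every interval, and so we work with distances in place of angles. The main step is a contraction estimate (Lemma~\ref{lem:contract}), which shows that a pursuer slightly out of line with the evader falls back into line at a geometric rate. Sums of triangle excesses are a familiar measure of straightness from metric versions of the analyst's traveling salesman theorem \cite{Sc07}; here a single scale suffices.

\section{Total curvature and total excess}

\subsection{Definitions}

A \emph{path} is a $1$-Lipschitz map $\gamma$ from $[0,\infty)$ to a domain.

\begin{definition}
The \emph{circumradius function} of $\gamma$ about a point $o$ is $c(t)=\max_{s\le t}|o\gamma(s)|$. When no base point is mentioned, $o=\gamma(0)$.

The \emph{total curvature} of a polygonal curve is the sum of its exterior angles. That of a general curve is the upper limit of this sum over inscribed polygons with mesh tending to $0$. We write $\tau(t)$ for the total curvature of $\gamma|_{[0,t]}$.
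\end{definition}

In a \cat{0} space, the total curvature of a curve is at least that of any inscribed polygon \cite{AB98}.

\begin{definition}
The \emph{excess} of a path $\gamma$ on $[s,t]$ is
\[
e(s,t)=t-s-|\gamma(s)\gamma(t)|\ge0.
\]
The path has \emph{finite total excess} if $\int_0^\infty e(t,t+\ell)\,dt<\infty$ for some $\ell>0$.
\end{definition}

By the triangle inequality, enlarging an interval does not decrease its excess.

\begin{ex}\label{ex:energy}
Let $\gamma$ be a unit-speed curve in $\euc^n$ with $\gamma'$ locally Lipschitz, and let $\kappa=|\gamma''|$. Projection to the direction $\gamma'(t)$ gives
\[
e(t,t+1)\le\frac12\int_t^{t+1}|\gamma'(s)-\gamma'(t)|^2\,ds\le\frac12\int_t^{t+1}\kappa^2 .
\]
So $\gamma$ has finite total excess if $\int_0^\infty\kappa^2<\infty$.
\end{ex}

Multiplying distances and times by the same factor preserves total curvature, finiteness of total excess, and the outcome of a game. Moreover, a \cat{0} space is \cat{1} at every scale. Thus statements involving finitely many lengths less than $\varpi$, or less than $\varpi/2$, need only be proved for $K=1$. We shall simply say that we take $K=1$.

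\subsection{Total curvature and circumradius}

In \cite[\S2]{ABG10} it is shown that $\liminf\tau(t)/t=0$ forces a curve in a \cat{0} space to be unbounded, and that $\tau\in O(t^a)$ forces $c\in\Omega(t^{1-a})$. The next theorem contains both statements. Its proof adapts Chakerian's integration by parts for curves in a Euclidean ball \cite{Ch64}, allowing the ball to grow.

\begin{theorem}\label{thm:tc}
Every unit-speed curve in a \cat{0} space satisfies
\begin{equation}\label{eq:tc}
\int_0^T\frac{1-c'(t)}{c(t)}\,dt\le\tau(T).
\end{equation}
In particular, $c(T)\ge T/(1+\tau(T))$.
\end{theorem}

\begin{ex}\label{ex:involute}
Let $\gamma'(t)=(\cos v,\sin v)$, where $v=\sqrt t$. Then $\tau(t)=\sqrt t$ and
\[
\gamma(t)-\gamma(0)=2(\cos v+v\sin v-1,\ \sin v-v\cos v),
\]
so $c(t)=2\sqrt t+O(1)$. The left side of \eqref{eq:tc} is $\sqrt T+O(\log T)$. Hence the constant in \eqref{eq:tc} cannot be improved.
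\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:tc}]
First let $\gamma$ be polygonal. Put $r(t)=|\gamma(0)\gamma(t)|$, and let $w$ be the right derivative of $r^2/2$. Then $|w|\le c$. On each edge $r^2-t^2$ is convex, so $dw\ge dt$ there.

Consider a vertex with exterior angle $\alpha$. If $r=0$ there, then $w$ does not jump. Otherwise, let the two edges make angles $\phi_-,\phi_+$ with the geodesic to $\gamma(0)$. Then $\phi_-+\phi_+\ge\pi-\alpha$, and by the first variation formula the jump of $w$ is
\[
-r(\cos\phi_-+\cos\phi_+)\ge-2r\sin(\alpha/2)\ge-c\alpha .
\]
On the first edge $w=c=t$. So for small $a>0$ and $a<b<T$,
\[
0\ge\frac{w(b)}{c(b)}-\frac{w(a)}{c(a)}
=\int_{(a,b]}\frac{dw}{c}-\int_a^b\frac{wc'}{c^2}\,dt
\ge\int_a^b\frac{1-c'}{c}\,dt-\tau(T).
\]
This proves \eqref{eq:tc} for polygons.

In general, inscribe polygons in $\gamma|_{[0,T]}$ using partitions with mesh tending to $0$. Their total curvatures are at most $\tau(T)$, and their arclength parametrizations converge uniformly to $\gamma$ on $[0,b]$ for each $b<T$. The integrand in \eqref{eq:tc} is nonnegative, and for $a>0$ the expression
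\[
\int_a^b\frac{1-c'}c\,dt=\int_a^b\frac{dt}c-\log\frac{c(b)}{c(a)}
\]
is continuous under uniform convergence. So it is at most $\tau(T)$ for $\gamma$ too. Let $a\to0$ and $b\to T$. For the last assertion, note that the left side of \eqref{eq:tc} is at least $(T-c(T))/c(T)$.
\end{proof}

\subsection{Change of scale}

The window length in the definition of finite total excess is immaterial, provided it is less than $\varpi$.

\begin{lemma}\label{lem:scale}
Let $\gamma$ have finite total excess in a \cat{K} domain, and let $0<\ell<\varpi$.
\begin{enumerate}
\item[(a)] $\int_0^\infty e(t,t+\ell)\,dt<\infty$.
\item[(b)] For each $h>0$, the sum $\sum_{k\ge0}e(T+kh,T+kh+\ell)$ is finite, and tends to $0$ as $T\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K=1$ and put $S(r)=\sin(r/2)$. For $t_0<t_1<t_2<t_3\le t_0+\pi$, write $t_{ij}=t_j-t_i$ and $d_{ij}=|\gamma(t_i)\gamma(t_j)|$. We claim that
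\begin{equation}\label{eq:chain}
S(t_{12})\bigl(S(t_{03})-S(d_{03})\bigr)\le\tfrac12\bigl(e(t_0,t_2)+e(t_1,t_3)\bigr).
\end{equation}
This is trivial if $d_{03}=\pi$. Otherwise Ptolemy's inequality \eqref{eq:ptolemy} applies, and gives
\[
S(d_{02})S(d_{13})\le S(t_{01})S(t_{23})+S(t_{12})S(d_{03}).
\]
Subtract this from the identity
\[
S(t_{02})S(t_{13})=S(t_{01})S(t_{23})+S(t_{12})S(t_{03}).
\]
Since $0\le S\le1$ on $[0,\pi]$ and $S$ is $\frac12$-Lipschitz, \eqref{eq:chain} follows.

Suppose the integral in (a) is finite for a length $\ell<\pi$. It is then finite for all smaller lengths. If $\ell<\ell'<\min(2\ell,\pi)$, apply \eqref{eq:chain} to the times $t$, $t+\ell'-\ell$, $t+\ell$, $t+\ell'$ to get
\[
\sin(\ell-\ell'/2)\cos(\ell'/2)\,e(t,t+\ell')\le e(t,t+\ell)+e(t+\ell'-\ell,t+\ell').
\]
So the integral is finite for $\ell'$. Iteration proves (a).

For (b), choose $0<\delta\le h$ with $\ell+\delta<\pi$. For $s\ge\delta$ we have
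\[
\delta\,e(s,s+\ell)\le\int_{s-\delta}^se(t,t+\ell+\delta)\,dt .
\]
Sum over $s=T+kh\ge\delta$ and use (a).
\end{proof}

\subsection{Finite total excess and circumradius}

\begin{prop}\label{prop:flat}
If a path in a \cat{0} domain has finite total excess, then its circumradius function about any point satisfies $\int_0^\infty(1+c(t))^{-2}dt<\infty$.
\end{prop}

\begin{proof}
Put $x_j=\gamma(j)$ and $e_j=e(j-1,j+1)$. By Lemma~\ref{lem:scale}, $\sum e_j<\infty$. Fix an integer $a\ge1$ and let $r_j=|x_ax_{a+j}|$. Then $r_0=0$, $r_1\ge1-e_a$ and $r_j\le j$. Ptolemy's inequality for $x_a,x_{a+j-1},x_{a+j},x_{a+j+1}$ gives
\[
(2-e_{a+j})\,r_j\le r_{j-1}+r_{j+1}\qquad(j\ge1).
\]
Hence $r_{j+1}-r_j\ge1-N\sum_{i=0}^{N-1}e_{a+i}$ for $0\le j<N$. Summing over $j$, we find that
\begin{equation}\label{eq:block}
|x_ax_{a+N}|\le\frac N2\quad\Longrightarrow\quad\sum_{i=0}^{N-1}e_{a+i}\ge\frac1{2N}.
\end{equation}

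For $m\ge0$, let $J_m$ be the interval of integers $j\ge1$ with $2^{m-1}<1+c(j)\le2^m$. Let $n_m$ be its cardinality, and let $N_m=2^{m+2}$. The hypothesis of \eqref{eq:block} holds with $N=N_m$ whenever $a$ and $a+N_m$ lie in $J_m$. There are at least $n_m/N_m-1$ nonoverlapping blocks of this kind. So each $n_m$ is finite, and
\[
\sum_m\Bigl(\frac{n_m}{N_m}-1\Bigr)\frac1{2N_m}\le\sum_je_j<\infty .
\]
Thus $\sum n_m4^{-m}<\infty$, which gives $\sum_j(1+c(j))^{-2}<\infty$. Since $c$ is monotone, the integral converges.
\end{proof}

\section{Simple pursuit on \cat{K} domains}

Fix a step size $D>0$. The evader follows a path $E$, and we write $E_i=E(iD)$. A sequence of moves of length at most $D$ may be made into a path by geodesic interpolation, as in \cite{ABG10}, or in any other way. The pursuer starts at a point $P_0$, and \emph{we always assume that} $|P_0E_0|<\varpi$.

Put $L_i=|P_iE_i|$. If $L_i\le D$, the game ends. Otherwise $P_{i+1}$ is the point of the geodesic $[P_iE_i]$ at distance $D$ from $P_i$. The \emph{pursuit curve} is the unit-speed polygon through the $P_i$. By the triangle inequality,
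\[
\Delta_i:=L_i-L_{i+1}\in[0,2D].
\]
As in \cite{LNP1}, the evader \emph{wins} if the game never ends and $L_\infty=\lim L_i>D$. We call $E$ an \emph{escape route} if, for some $T\ge0$, an evader following $t\mapsto E(T+t)$ wins against some $P_0$.

\begin{theorem}\label{thm:criterion}
Let $E$ be a path in a \cat{K} domain.
\begin{enumerate}
\item[(a)] If $E$ is an escape route, then it has finite total excess.
\item[(b)] Suppose $E$ has finite total excess and $D<\lambda<\varpi/2$. Then for all sufficiently large $T$, an evader following $t\mapsto E(T+t)$ wins against the pursuer who starts at $E(T-\lambda)$.
\end{enumerate}
Thus for every $D<\varpi/2$, the escape routes are exactly the paths of finite total excess.
\end{theorem}

In particular, when $K\le0$ the class of escape routes does not depend on the step size.

\begin{proof}[Proof of Part (a)]
Take $K=1$. We may suppose that the evader wins from time $0$, so that $\sum\Delta_k<\infty$. Since $|P_kE_{k-1}|=L_{k-1}-D$, the triangle inequality gives
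\begin{equation}\label{eq:edge}
e((k-1)D,kD)\le\Delta_{k-1}.
\end{equation}

It remains to control the excess across the times $kD$, $k\ge1$. Fix $h\le D$ and $b$ with $0<h<b<L_\infty-D$. Let $x=E(kD-h)$ and $w=E(kD+h)$, and let $z\in[P_kE_k]$ be at distance $b$ from $E_k$. Then $z\in[P_{k+1}E_k]$, so
\[
L_{k+1}\le(L_k-D-b)+|zw|+(D-h).
\]
That is, $|zw|\ge b+h-\Delta_k$.

Next, $|xP_k|\le L_{k-1}-h$ and $|xE_k|\le h$. So the triangle $xP_kE_k$ has perimeter less than $2\pi$, and \eqref{eq:stewart} gives
\begin{align*}
\sin L_k\cos|xz|&\ge\sin b\cos(L_{k-1}-h)+\sin(L_k-b)\cos h\\
&\ge\sin b\cos(L_k-h)+\sin(L_k-b)\cos h-\Delta_{k-1}\\
&=\sin L_k\cos(b-h)-\Delta_{k-1}.
\end{align*}
The numbers $\sin L_k$ are bounded away from $0$. By \eqref{eq:arccos}, $|xz|\le b-h+C\Delta_{k-1}$, with $C\ge1$ independent of $k$. Since $|xw|\ge|zw|-|xz|$, we obtain
\begin{equation}\label{eq:corner}
e(kD-h,kD+h)\le C\Delta_{k-1}+\Delta_k .
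\end{equation}
For $(k-1)D\le t\le kD$, the interval $[t,t+h]$ lies in one of the intervals in \eqref{eq:edge} and \eqref{eq:corner}. Therefore $\int_0^\infty e(t,t+h)\,dt\le(C+1)D\sum\Delta_k<\infty$.
\end{proof}

Part (b) rests on the following lemma. In it, $p$ stands for the pursuer and $x,y,w$ for the previous, present and next positions of the evader. The point is that $q$ can be taken less than $1$.

\begin{lemma}\label{lem:contract}
Let $0<\ell<\lambda<\pi/2$ and $q>\sin(\lambda-\ell)/\sin(\lambda+\ell)$. There are $\eta,C>0$ with the following property. Let $p,x,y,w$ be points of a \cat{1} domain with $|xy|,|yw|\le\ell$. Put $L=|py|$, and define $Y,Z,e\ge0$ by
\[
|px|=L-\ell+Y,\qquad|pw|=L+\ell-Z,\qquad|xw|=2\ell-e .
\]
If $|L-\lambda|$, $Y$ and $e$ are at most $\eta$, then $Z\le qY+Ce$.
\end{lemma}

\begin{proof}
Choose $a\in(0,\ell)$ so small that
\begin{equation}\label{eq:choice}
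\frac{\sin(\ell+a)\sin(\lambda-\ell)}{\sin(\ell-a)\sin(\lambda+\ell)}<q .
\end{equation}
Implied constants will depend only on $\ell,\lambda,a$. For small $\eta$, the triangles $yxw$ and $pxw$ have perimeter less than $2\pi$, and there is $z\in[xw]$ with $|xz|=\ell-a$ and $|zw|=\ell+a-e$.

In the triangle $yxw$, inequality \eqref{eq:stewart} gives
\[
\sin(2\ell-e)\cos|yz|\ge\bigl(\sin(\ell+a-e)+\sin(\ell-a)\bigr)\cos\ell=\sin2\ell\cos a+O(e).
\]
By \eqref{eq:arccos}, $|yz|\le a+O(e)$. Hence $|pz|\ge L-a-O(e)$. In the triangle $pxw$, the same inequality now gives
\[
\sin2\ell\cos(L-a)+O(e)\ge\sin(\ell+a)\cos(L-\ell+Y)+\sin(\ell-a)\cos(L+\ell-Z).
\]
When $Y=Z=e=0$ the two sides are identically equal. Subtracting that identity, we get
\begin{multline*}
\sin(\ell-a)\bigl(\cos(L+\ell-Z)-\cos(L+\ell)\bigr)\\
\le\sin(\ell+a)\bigl(\cos(L-\ell)-\cos(L-\ell+Y)\bigr)+O(e).
\end{multline*}
The right side is $O(\eta)$, so $Z=O(\eta)$ by \eqref{eq:arccos}. The mean value theorem then yields
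\[
Z\bigl(\sin(\ell-a)\sin(\lambda+\ell)+O(\eta)\bigr)\le Y\bigl(\sin(\ell+a)\sin(\lambda-\ell)+O(\eta)\bigr)+O(e).
\]
By \eqref{eq:choice}, this proves the lemma when $\eta$ is small.
\end{proof}

We iterate this estimate in a form that will also serve in continuous time.

\begin{lemma}\label{lem:persist}
Let $E$ have finite total excess in a \cat{1} domain. Let $0<\ell<\lambda<\pi/2$, let $M>0$ satisfy $M\sin(\lambda-\ell)<\sin(\lambda+\ell)$, and let $\epsilon>0$. For all sufficiently large $T$, the following holds for every $n\ge0$.

Put $x_k=E(T+k\ell)$ and $p_0=E(T-\lambda)$. Let $p_1,\dots,p_n$ be points such that, with $L_k=|p_kx_k|$,
\begin{equation}\label{eq:hyp}
|p_kp_{k+1}|\le\ell\quad\text{and}\quad|p_{k+1}x_k|+\ell-L_{k+1}\le M(L_k-L_{k+1})
\end{equation}
for $0\le k<n$. Then $\lambda-\epsilon\le L_n\le\lambda$.
\end{lemma}

\begin{proof}
Choose $q$ as in Lemma~\ref{lem:contract} with $qM<1$, and take the corresponding $\eta\le\epsilon$ and $C$. Put
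\[
Y_k=|p_kx_{k-1}|+\ell-L_k,\quad Z_k=L_k+\ell-|p_kx_{k+1}|,\quad e_k=2\ell-|x_{k-1}x_{k+1}|,
\]
and $\Delta_k=L_k-L_{k+1}$. By \eqref{eq:hyp} and the triangle inequality,
\[
0\le Y_{k+1}\le M\Delta_k\quad\text{and}\quad\Delta_k\le Z_k .
\]
By Lemma~\ref{lem:scale}(b), $\sigma=e(T-\lambda,T)+\sum_{k\ge0}e_k$ tends to $0$ as $T\to\infty$. Put $C'=(q+C)/(1-qM)$, and take $T$ so large that $(1+C'+MC')\sigma\le\eta$.

We show by induction on $j\le n$ that $Y_j\le\eta$ and $0\le\lambda-L_j\le\eta$. Since $|p_0x_{-1}|\le\lambda-\ell$, we have $Y_0\le\lambda-L_0=e(T-\lambda,T)\le\sigma$. Suppose the assertion holds for all $k<j$. Lemma~\ref{lem:contract} gives $\Delta_k\le qY_k+Ce_k$ for these $k$, so
\[
\sum_{k<j}\Delta_k\le q\Bigl(\sigma+M\sum_{k<j}\Delta_k\Bigr)+C\sigma .
\]
Hence $\sum_{k<j}\Delta_k\le C'\sigma$. It follows that $Y_j\le MC'\sigma\le\eta$ and $0\le\lambda-L_j\le(1+C')\sigma\le\eta$.
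\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(b)]
Take $K=1$. As long as the game continues, the pursuer's positions satisfy \eqref{eq:hyp} with $\ell=D$ and $M=1$; both relations are equalities. Also
\[
\sin(\lambda+D)-\sin(\lambda-D)=2\cos\lambda\sin D>0 .
\]
Apply Lemma~\ref{lem:persist} with $\epsilon=(\lambda-D)/2$. By induction the game never ends, and $L_\infty\ge(\lambda+D)/2>D$.
\end{proof}

\section{Escape}

We can now say exactly how far a winning evader must travel in nonpositive curvature.

\begin{theorem}\label{thm:test}
Fix any step size $D$, and let $f:[0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] In some \cat{0} domain there is a game that the evader wins along a path with $c(t)\le f(t)$ for all large $t$.
\item[(b)] There is such a game in $\euc^2$.
\item[(c)] $\int_0^\infty f(t)^{-2}\,dt<\infty$.
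\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). By Theorem~\ref{thm:criterion}(a) and Proposition~\ref{prop:flat}, (a) implies (c).

Assume (c). Put $\rho(t)=\frac12f(t/2)$ and $\theta(t)=\int_0^tds/\rho(s)$, and let $E'=(\cos\theta,\sin\theta)$. The curvature $1/\rho$ is square integrable, so $E$ has finite total excess by Example~\ref{ex:energy}. With $\nu=(\sin\theta,-\cos\theta)$ we have $E'=\rho\nu'$ almost everywhere. Thus for $s\le t$,
\[
|E(t)-E(s)|=\Bigl|\rho(t)\nu(t)-\rho(s)\nu(s)-\int_s^t\nu\,d\rho\Bigr|\le2\rho(t).
\]
By Theorem~\ref{thm:criterion}(b), some tail $t\mapsto E(T+t)$ wins. Its circumradius about $E(T)$ is at most $f((T+t)/2)$, which is at most $f(t)$ for $t\ge T$. Since discs are convex, the polygon through the evader's successive positions also has circumradius at most $f(t)$ for $t\ge T+D$.
\end{proof}

\begin{ex}
A winning evader in a \cat{0} domain has $c(t)/\sqrt t\to\infty$, since $t/(2c(t)^2)\le\int_{t/2}^tc^{-2}\to0$. So the rate $\sqrt t$ of \cite{ABG10} is never attained, and the spiral of Example~\ref{ex:involute} is not an escape route. Escape in $\euc^2$ with $c(t)\in O(\sqrt t\,(\log t)^b)$ is possible exactly when $b>\frac12$.
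\end{ex}

Although it must wander far, a winning evader may come home infinitely often.

\begin{cor}\label{cor:return}
Let $n_1<n_2<\cdots$ be positive integers. Some escape route in a \cat{0} domain occupies the same point at all the times $n_j$ if and only if $\sum_j(n_{j+1}-n_j)^{-1}<\infty$.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:criterion}(a) and \eqref{eq:block}. Conversely, from time $n_1$ on, run counterclockwise around planar circles of circumference $n_{j+1}-n_j$, all passing through one point in the same direction. Then $\int\kappa^2=4\pi^2\sum(n_{j+1}-n_j)^{-1}$, so Example~\ref{ex:energy} and Theorem~\ref{thm:criterion}(b) apply.
\end{proof}

We turn to the pursuer. Part (a) below combines the angle estimate of \cite[\S5]{ABG10} with Hardy's inequality, and Part (b) shows that the result is best possible.

\begin{theorem}\label{thm:tctest}
Let $\tau$ denote the total curvature function of the pursuit curve.
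\begin{enumerate}
\item[(a)] If the evader wins in a \cat{K} domain, with $L_0<\varpi$, then $\int_1^\infty(\tau(t)/t)^2dt<\infty$. In particular, $\tau\in o(t^{1/2})$.
\item[(b)] Let $g\ge0$ be nondecreasing, with $\int_1^\infty(g(t)/t)^2dt<\infty$. For every $D$ there is a game in $\euc^2$, won by the evader, in which $\tau(t)\ge g(t)$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $K=1$. Suppose $L_n>D$, and let $m$ be the minimum of the sine on $[L_n-D,L_0]$. For $i<n$, the exterior angle of the pursuit curve at $P_{i+1}$ is at most $\angle E_iP_{i+1}E_{i+1}$. This is at most the corresponding angle $\alpha_i$ of the spherical model triangle. By the law of cosines,
\[
\tfrac15m^2\alpha_i^2\le\sin(L_i-D)\sin L_{i+1}\,(1-\cos\alpha_i)\le\cos(D-\Delta_i)-\cos D\le D\Delta_i .
\]
Let $u=\alpha_i/D$ on $[iD,(i+1)D)$. Then $\tau(t)\le\int_0^tu$ for $t\le nD$, and $\int_0^{nD}u^2\le5L_0/m^2$. By \eqref{eq:hardy},
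\begin{equation}\label{eq:finite}
\int_0^{nD}\Bigl(\frac{\tau(t)}t\Bigr)^2dt\le\frac{20L_0}{m^2}.
\end{equation}
If the evader wins, $m$ stays bounded away from $0$ as $n\to\infty$. Finally, $\tau(t)^2/t\le\int_t^\infty(\tau(s)/s)^2ds\to0$.

For (b), we may assume $g\ge1$. Put $k(t)=\int_{\max(t,1)}^\infty g(s)s^{-2}ds$. This function is positive and nonincreasing, and it is square integrable by \eqref{eq:hardy}. Also $k(t)\ge g(t)/t$ for $t\ge1$. Apply Theorem~\ref{thm:test} to $f=1/(4k)$. For large $t$, the pursuit curve of the resulting game has circumradius at most $f(t)+2L_0\le2f(t)$. Theorem~\ref{thm:tc} then gives
\[
\tau(t)\ge2tk(t)-1\ge2g(t)-1\ge g(t).\qedhere
\]
\end{proof}

\section{Domains with nonzero curvature bounds}

For $K>0$ an evader may escape around a closed geodesic, so the circumradius need not grow without bound \cite[\S5]{ABG10}. There is nevertheless an exact test, which concerns the approach of the circumradius to $\varpi/2$. For $K<0$, an escape route must recede almost as fast as a geodesic ray. By rescaling, it suffices to treat $K=\pm1$.

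\begin{prop}\label{prop:curved}
Let $\gamma$ be a path of finite total excess in a \cat{K} domain.
\begin{enumerate}
\item[(a)] If $K=1$, then $\int_0^\infty\bigl(\pi-|\gamma(t)\gamma(t+\pi)|\bigr)^2dt<\infty$.
\item[(b)] If $K=-1$, then $t-|\gamma(0)\gamma(t)|$ is bounded.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), put $r=|\gamma(t)\gamma(t+\pi)|$ and apply \eqref{eq:chain} with $t_j=t+j\pi/3$. We get
\[
\tfrac1{20}(\pi-r)^2\le1-\sin(r/2)\le e(t,t+2\pi/3)+e(t+\pi/3,t+\pi).
\]
The right side is integrable by Lemma~\ref{lem:scale}.

For (b), use the notation $x_j,e_j,r_j$ from the proof of Proposition~\ref{prop:flat}. Choose $a$ so large that $e_j\le\frac1{10}$ for $j\ge a$. Put $s_j=\sinh(r_j/2)$ and $\mu=\exp(1/2)$. Ptolemy's inequality gives
\[
s_j\sinh(1-e_{a+j}/2)\le(s_{j-1}+s_{j+1})\sinh(1/2).
\]
Since $\cosh1<4\sinh(1/2)$, it follows that $s_{j-1}+s_{j+1}\ge(\mu+\mu^{-1}-2e_{a+j})s_j$. In terms of $v_j=s_{j+1}-s_j/\mu$, this reads
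\[
v_j\ge\mu v_{j-1}-2e_{a+j}s_j .
\]
We have $v_0=s_1>0$. If $v_{j-1}>0$ and $s_j\le3v_{j-1}$, then
\[
v_j\ge(\mu-6e_{a+j})v_{j-1}\ge v_{j-1},\qquad s_{j+1}\le(1+3/\mu)v_j\le3v_j .
\]
So these inequalities hold for all $j\ge1$, and
\[
s_{j+1}\ge v_j\ge s_1\mu^j\prod_{i\ge1}(1-6e_{a+i}/\mu).
\]
The product is positive because $\sum e_i<\infty$. Hence $r_j\ge j-O(1)$, which proves (b).
\end{proof}

\begin{theorem}\label{thm:testK}
Fix $D$, and let $f:[0,\infty)\to(0,\infty)$ be nondecreasing. Call $f$ \emph{admissible} for a domain if some evader wins there along a path whose circumradius about some point $o$ is at most $f(t)$ for all large $t$.
\begin{enumerate}
\item[(a)] If $f$ is admissible for a \cat{1} domain, with $L_0<\pi$, then
\[
\int_0^\infty(\pi/2-f(t))_+^2\,dt<\infty .
\]
Conversely, if this integral converges and $D<\pi/2$, then $f$ is admissible for the unit sphere.
\item[(b)] If $f$ is admissible for a \cat{-1} domain, then $t-f(t)$ is bounded above. Conversely, every such $f$ is admissible for the hyperbolic plane.
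\end{enumerate}
\end{theorem}

\begin{proof}
Both necessary conditions follow from Theorem~\ref{thm:criterion}(a) and Proposition~\ref{prop:curved}. In (a) we use $|\gamma(t)\gamma(t+\pi)|\le2c(t+\pi)$.

For the converse in (b), suppose $f(t)\ge t-B$ with $B\ge0$. Let both players run along a complete geodesic, more than $D$ apart, with the evader passing $o$ at time $B$.

For the converse in (a), put $h(t)=(\pi/2-f(t/2))_+$. This function is nonincreasing and square integrable. Choose $t_0\ge1$ with $h(t_0-1)\le1$. Let $E$ be constant on $[0,t_0]$, and for $t\ge t_0$ let it have latitude $\phi$ and longitude $\psi$ given by
\[
\phi(t)=\int_{t-1}^th,\qquad\psi'=1-(\phi')^2 .
\]
Then $\phi$ is nonincreasing, $h(t)\le\phi(t)\le h(t-1)$, and $|\phi'(t)|\le h(t-1)\le1$. The squared speed is at most $(\phi')^2+(1-(\phi')^2)^2\le1$, so $E$ is a path.

Fix $t\ge t_0$ and put $H=h(t-1)$. On $[t,t+1]$ the latitude lies in $[0,H]$, and the longitude increases by an amount in $[1-H^2,1]$. Therefore
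\[
\cos|E(t)E(t+1)|\le\cos(1-H^2)+H^2\le\cos1+2H^2 .
\]
By \eqref{eq:arccos}, $e(t,t+1)=O(H^2)$, so $E$ has finite total excess. By Theorem~\ref{thm:criterion}(b), a tail $t\mapsto E(T+t)$ with $T\ge t_0$ wins. Its circumradius about the north pole is
\[
\pi/2-\phi(T+t)\le f((T+t)/2)\le f(t)\qquad(t\ge T).\qedhere
\]
\end{proof}

\section{Continuous-time pursuit}

In the continuous game, the pursuer $P(t)$ has unit speed, and its right velocity points along $[P(t)E(t)]$. Put $L(t)=|P(t)E(t)|$ and assume $0<L(0)<\varpi$. The evader wins if $L_\infty=\inf L>0$. We use the following theorem of Jun, which is also quoted in \cite[\S6]{ABG10}.

\begin{theorem}[\cite{Ju14}]\label{thm:jun}
Let $E$ be a path in a \cat{K} domain, and let $P(0)$ satisfy $0<L(0)<\varpi$. There is a unique continuous pursuit curve from $P(0)$, defined until $L$ first vanishes. On each compact interval before that time, it is the uniform limit of the discrete pursuit curves from $P(0)$ with step sizes $2^{-j}$.
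\end{theorem}

In particular, $L$ is nonincreasing. We need a substitute for the equalities that gave \eqref{eq:hyp} in discrete time.

\begin{lemma}\label{lem:lag}
In a continuous game on a \cat{1} domain, suppose that $[L(t)-2\ell,L(t)+2\ell]\subset(0,\pi)$, and that the sine is at least $m>0$ on this interval. Then the game lasts beyond time $t+\ell$, and
\begin{equation}\label{eq:lag}
|P(t+\ell)E(t)|+\ell-L(t+\ell)\le\exp\Bigl(\frac{\ell^2}{2m^2}\Bigr)\bigl(L(t)-L(t+\ell)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Shift time so that $t=0$. Put $x=E(0)$ and $r(s)=|xP(s)|$. For $0\le s\le\ell$, both $r(s)$ and $L(s)$ stay in the given interval, so the game continues.

In the discrete games approximating $P$, inequality \eqref{eq:stewart} gives
\[
\sin L_i\cos|xP_{i+1}|\ge\sin(L_i-D)\cos|xP_i|+\sin D\cos|xE_i| .
\]
Since $|xE_i|\le iD$, it follows that
\[
\cos|xP_{i+1}|-\cos|xP_i|\ge D\,\frac{\cos iD-\cos L_i\cos|xP_i|}{\sin L_i}-O(D^2).
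\]
Sum over any subinterval of $[0,\ell]$ and let $D\to0$. We find that, almost everywhere,
\[
-r'\sin r\ge\frac{\cos s-\cos L\cos r}{\sin L}.
\]
Put $Y=r+s-L$. Then $Y(0)=0$, and $0\le Y\le2s$ because $|L-r|\le s$. The last inequality becomes
\[
r'+1\le\frac{\cos(s-Y)-\cos s}{\sin r\sin L}\le\frac{sY}{m^2}.
\]
So $Y'\le sY/m^2-L'$. Since $-L'\ge0$, Gronwall's inequality gives \eqref{eq:lag}.
\end{proof}

\begin{theorem}
Theorems~\ref{thm:criterion}, \ref{thm:test}, \ref{thm:tctest} and~\ref{thm:testK} and Corollary~\ref{cor:return} hold for continuous simple pursuit, with $D$ read as $0$. In particular, the continuous game has the same escape routes as every discrete game with $D<\varpi/2$.
\end{theorem}

\begin{proof}
We begin with Theorem~\ref{thm:criterion}, taking $K=1$. If the evader wins, choose $\ell>0$ with $2\ell<\min(L_\infty,\pi-L(0))$. Then \eqref{eq:lag} holds for all $t$ with one value of $m$. Its left side is at least $e(t,t+\ell)$, by the triangle inequality. Since
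\[
\int_0^\infty\bigl(L(t)-L(t+\ell)\bigr)\,dt\le\ell L(0),
\]
Part (a) follows.

For Part (b), let $0<\lambda<\pi/2$. Put $m=\sin(\lambda/2)$ and $M=\exp(\ell^2/(2m^2))$. As $\ell\to0$,
\[
M\,\frac{\sin(\lambda-\ell)}{\sin(\lambda+\ell)}=1-2\ell\cot\lambda+O(\ell^2).
\]
Fix $\ell\le\lambda/8$ for which this is less than $1$. Whenever $3\lambda/4\le L(k\ell)\le\lambda$, the interval in Lemma~\ref{lem:lag} lies in $[\lambda/2,5\lambda/4]$, where the sine is at least $m$. So the game continues, and the points $p_k=P(k\ell)$ satisfy \eqref{eq:hyp} at that step. By induction, Lemma~\ref{lem:persist} with $\epsilon=\lambda/4$ gives $L_\infty\ge3\lambda/4$ for all large $T$.

Next consider Theorem~\ref{thm:tctest}(a), again with $K=1$. Fix an integer $T$. For small $D=2^{-j}$, Theorem~\ref{thm:jun} shows that \eqref{eq:finite} holds with $nD=T$ and with $m$ the minimum of the sine on $[L_\infty/2,L(0)]$. The total curvature of a uniform limit of polygons in a \cat{1} space is at most the lower limit of their total curvatures \cite{KM07}. So by Fatou's lemma, the same bound holds for the continuous pursuit curve. Let $T\to\infty$.

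The remaining proofs now apply without change.
\end{proof}

\appendix
\section{Background}

Let $xuv$ be a triangle of perimeter less than $2\pi$ in a \cat{1} space, and let $z\in[uv]$. Then
\begin{equation}\label{eq:stewart}
\sin|uv|\cos|xz|\ge\sin|zv|\cos|xu|+\sin|uz|\cos|xv| .
\end{equation}
Indeed, equality holds on the unit sphere, and $|xz|$ is at most the corresponding spherical distance. To convert cosines back to distances, we use the elementary estimate
\begin{equation}\label{eq:arccos}
|\phi-\theta|\le C\,|\cos\phi-\cos\theta|\qquad(0\le\phi\le\pi),
\end{equation}
in which $C$ is uniform for $\theta$ in a compact subset of $(0,\pi)$.

Let $S(r)$ be $\sin(r/2)$, $r$ or $\sinh(r/2)$ according as $K$ is $1$, $0$ or $-1$. Let $x_0,\dots,x_3$ be points of a \cat{K} space whose distances $d_{ij}$ satisfy $d_{01}+d_{12}+d_{23}+d_{03}<2\varpi$. \emph{Ptolemy's inequality} states that
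\begin{equation}\label{eq:ptolemy}
S(d_{02})S(d_{13})\le S(d_{01})S(d_{23})+S(d_{12})S(d_{03}).
\end{equation}
By the four-point condition \cite[II.1.11]{BH99}, the model plane contains a quadrilateral with the same sides and with diagonals at least as long. So it suffices to check \eqref{eq:ptolemy} in the model planes, where it reduces to the classical Euclidean inequality. On the sphere, $2S$ is the chordal distance. In the upper half-plane, $2S(d(z,w))=|z-w|/\sqrt{\operatorname{Im}z\operatorname{Im}w}$.

Finally, \emph{Hardy's inequalities} \cite[Theorems 327 and 328]{HLP} state that for measurable $u\ge0$,
\begin{equation}\label{eq:hardy}
\int_0^\infty\Bigl(\frac1t\int_0^tu\Bigr)^2dt\le4\int_0^\infty u^2,\qquad
\int_0^\infty\Bigl(\int_t^\infty\frac{u(s)}s\,ds\Bigr)^2dt\le4\int_0^\infty u^2 .
\end{equation}

\end{document}
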